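# Simpler Generalization Analysis for Controllable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Zhang (2025) bound the generalization error of controllable learning with only logarithmic dependence on the number of task targets. They derive this from a vector-contraction inequality whose proof rests on a combinatorial theorem about the fat-shattering dimension. We give short proofs of both results. For the inequality, we approximate each hypothesis by an average of a few maximizers of short signed sums, which removes the combinatorics altogether. For the generalization bound, scalar contraction suffices. It eliminates the logarithms in the sample size and the number of targets, and it lowers the leading constant from 192 to at most 4. It also bypasses an incorrect estimate in the original derivation.

## 1. Introduction

A controllable learner receives a task requirement together with its input and predicts $c$ task targets. The main theorem of Zhang et al. (2025, Theorem 4.7) states that, for the surrogate weighted Hamming loss, its generalization gap on $n$ examples is $\widetilde O(1/\sqrt n)$, with $c$ entering only through a logarithm. Their principal tool (Lemma 4.4 there) is a contraction inequality for losses that are Lipschitz in the $\ell_\infty$ norm.

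Their argument raises two questions. 1) Is a combinatorial dimension needed to compare two Rademacher complexities? 2) Is a vector inequality needed for the Hamming loss? *First*, the existing proof passes from Rademacher complexity to covering numbers, then to the fat-shattering dimension, and then back. The middle step is a substantial theorem. We count approximating vectors directly, by counting sequences of signed sample points. *Second*, the Hamming loss is an average over targets, so its complexity is at most an average of scalar complexities.

The contributions are as follows.

- We prove the vector-contraction inequality, in a scale-invariant form with smaller constants, from symmetrization, bounded differences, Khintchine's inequality and a separating hyperplane.
- We prove a stronger form of the main theorem in a few lines, without vector contraction or chaining.
- We identify the conventions that the original statements need, with examples showing what fails without them.

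## 2. Related Work

**Contraction in the $\ell_\infty$ norm.** The route through the fat-shattering dimension is due to Srebro et al. (2010). It is followed by Lei et al. (2019), by Zhang et al. (2025), and by Foster & Rakhlin (2019), whose proof is the shortest earlier one we know for an inequality of this kind. These arguments import a covering theorem, either that of Alon et al. (1997) and its variants or that of Rudelson & Vershynin (2006). With the latter, Foster and Rakhlin obtain a logarithmic exponent close to $3/2$, in terms of the largest coordinate complexity. We keep the two logarithmic factors of Zhang et al. The recent covering bounds of Aiyer et al. (2026) and Alon et al. (2026) also work with shattering, through partial concept classes. The second of these builds $\ell_2$ covers from learning rules.

**Compression and duality.** Our covering step adapts a known pattern: learn from a small sample, apply duality, and sparsify the resulting mixture. It underlies the compression schemes of Freund (1995) and Moran & Yehudayoff (2016). It is also close to the entropy duality arguments of Bourgain et al. (1989) and Artstein et al. (2004). The sparsification is Maurey's empirical method (Pisier, 1981), and the recursion over scales is a form of Dudley's chaining. What we add is to run this pattern with a linear objective. The learner's error is then bounded directly by a Rademacher complexity, and no function values have to be discretized.

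**Hamming loss.** Wu & Zhu (2020) obtain a bound free of $c$ from the vector-contraction inequality of Maurer (2016), under a Frobenius constraint on the weights. With a separate constraint for each target, their bound acquires a factor $\sqrt c$. We need only the scalar contraction principle (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). The ingredients of this part are all standard.

## 3. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\ln_+ t=\max\{0,\ln t\}$. The dataset $D=((x_i,y_i))_{i\in[n]}$ is drawn i.i.d. from a distribution on $\mathcal X\times\mathcal Y$. The symbols $\epsilon_i$ denote independent uniform signs. Suprema are assumed measurable.

### 3.1. Controllable Learning

Fix a task requirement $z$, which we suppress from the notation. Let $\mathcal F$ be a nonempty class of maps $f=(f_1,\dots,f_c):\mathcal X\to\mathbb R^c$, and put $\mathcal F_j=\{f_j:f\in\mathcal F\}$. The controllable learners of Zhang et al. have the form

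$$
f_j(x)=\langle w_j,\Phi_j(x)\rangle,\qquad \Phi_j(x)=\zeta_j(\phi_j(x,\psi_j(z))),\qquad \|w_j\|_2\le\Lambda,\quad \|\Phi_j(x)\|_2\le A. \tag{1}
$$

Here $\psi_j$ is the control function, $\phi_j$ combines its output with the input, and $\zeta_j$ produces the features.

### 3.2. Related Evaluation Metrics

For a loss $\ell$, let $R(f)=\mathbb E\,\ell(f(x),y)$ and $\widehat R_D(f)=\frac1n\sum_i\ell(f(x_i),y_i)$. Let $\mathcal L$ be the class of maps $(x,y)\mapsto\ell(f(x),y)$ with $f\in\mathcal F$. The **surrogate weighted Hamming loss** is

$$
\ell_W(f(x),y)=\frac1c\sum_{j=1}^c v_j\,\ell_j(f_j(x),y_j).
$$

As in the original proof, $|v_j|\le V$ and each $\ell_j$ is $\mu$-Lipschitz in its first argument.

### 3.3. Related Complexity Measures

**Definition 3.1.** For a class $\mathcal G$ of real functions on a set $\mathcal S$ and a sequence $S\in\mathcal S^k$, the empirical and worst-case Rademacher complexities are

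$$
\hat{\mathfrak R}_S(\mathcal G)=\mathbb E_\epsilon\sup_{g\in\mathcal G}\frac1k\sum_{t=1}^k\epsilon_tg(s_t),\qquad
\widetilde{\mathfrak R}_k(\mathcal G)=\sup_{S\in\mathcal S^k}\hat{\mathfrak R}_S(\mathcal G).
$$

The **projection class** $\mathcal P(\mathcal F)$ consists of the functions $(j,x)\mapsto f_j(x)$ on $[c]\times\mathcal X$, for $f\in\mathcal F$.

## 4. General Bounds for Controllable Learning

We state the contraction inequality and then the generalization bound, comparing each with its original. Complete proofs are in the appendix.

**Assumption 4.1.** For all $f\in\mathcal F$ and all $x,y,j$, we have $0\le\ell(f(x),y)\le M$ and $|f_j(x)|\le E$.

**Assumption 4.2.** For all $a,a'\in\mathbb R^c$ and all $y$, we have $|\ell(a,y)-\ell(a',y)|\le\mu\|a-a'\|_\infty$.

**Lemma 4.3** (Vector contraction). *Under Assumptions 4.1 and 4.2, set $\rho=\mu\sqrt c\,\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))$. Every dataset $D$ of size $n$ satisfies*

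$$
\hat{\mathfrak R}_D(\mathcal L)\le \rho\left(16+66\log_2(4n^2c^2)\,\ln_+\frac{M}{8\rho}\right),
$$

*where the right side is read as $0$ if $\rho=0$.*

*Remark 4.4.* The bound in Lemma 4.4 of Zhang et al. is

$$
\frac{12M}{\sqrt n}+96\rho\,(1+L),\qquad L=\log_2(4en^2c^2\mu^2)\,\ln\frac{M\sqrt n}{\mu E}.
$$

In their proof, $E$ is the least bound on the outputs and the class is closed under $f\mapsto-f$. Thus $E=\widetilde{\mathfrak R}_1(\mathcal P(\mathcal F))$, and Lemma A.4 below gives $\rho\ge\mu E/(2\sqrt n)$. Hence $M/(8\rho)\le M\sqrt n/(\mu E)$.

Our bound is therefore smaller, term by term, when $M\sqrt n\ge\mu E$ and the loss is normalized so that $\mu\ge1$. Even $\mu\ge(nc)^{-1/4}$ suffices, since then $96\log_2(4en^2c^2\mu^2)\ge72\log_2(4n^2c^2)$. Section 5 shows that the original formula needs a restriction on its logarithms. Lemma 4.3 needs none.

**Theorem 4.5** (Main theorem). *Let Assumption 4.1 hold for the surrogate weighted Hamming loss, and let $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

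$$
R(f)\le\widehat R_D(f)+\frac{2\mu V}{c}\sum_{j=1}^c\widetilde{\mathfrak R}_n(\mathcal F_j)+M\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{2}
$$

*The middle term is at most*

1. *$2\mu V\Lambda A/\sqrt n$ for the class (1) with given feature maps $\Phi_j$;*
2. *$4\mu V\Lambda A/\sqrt n$ for any class, with given or learned features, that satisfies*

$$
\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))\le\frac{\Lambda A}{\sqrt{nc}}. \tag{3}
$$

*Remark 4.6.* Theorem 4.7 of Zhang et al. bounds the same gap by

$$
3M\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{24M}{\sqrt n}+\frac{192\mu V\Lambda A\,(1+L)}{\sqrt n}.
$$

Either case of Theorem 4.5 implies this whenever $1+L\ge1/48$, and in particular whenever $L\ge0$. Case 1 is the setting of their calculation, in which only the weights are optimized inside the Rademacher expectation. Case 2 covers every class for which the outcome of that calculation, their inequality (7), is true.

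## 5. Discussion

Four points about the original statements explain the formulation above.

**Learned features need a capacity condition.** If $\Phi_j$ may range over all bounded maps, the theorem is false. Take $c=v_1=w_1=1$, $x$ uniform on $[0,1]$, $y=1$ and $\ell_1(t,y)=\min\{1,|t-y|\}$. Choosing $\Phi_1$ to be the indicator of the training inputs gives empirical risk $0$ and risk $1$, for every $n$. Inequality (2) remains valid for arbitrary learned features.

**Estimate (3) does not follow from (1).** Let every $\Phi_j$ be a constant vector of length $A$, and use each target $n$ times. The weights can be optimized separately, so

$$
\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))\ge\frac{\Lambda A}{n}\,\mathbb E\Big|\sum_{i=1}^n\epsilon_i\Big|\ge\frac{\Lambda A}{\sqrt{2n}}.
$$

This contradicts (3) for $c\ge3$. The original derivation thus has a gap in Case 1, which our proof closes.

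**The factor $L$ cannot be left unrestricted.** Suppose $M\sqrt n>\mu E$, and multiply the loss by $\theta>0$. Every term in the two original bounds scales by $\theta$, except that $L\to-\infty$ as $\theta\to0$. Both bounds therefore fail for small $\theta$.

**The worst case must include all sequences.** Definition 3.1 agrees with the definition of Zhang et al., but their appendix uses only grids $[c]\times D$. With grids, the contraction inequality fails. Take orthonormal $x_1,\dots,x_n$ in the unit ball, $\Phi_1(x)=x$, $\Phi_j=0$ for $j>1$, $\Lambda=E=\sqrt n$ and $\ell=\min\{1,|f_1|\}$. The left side is $1/2$, while the grid version of the right side is at most $12/\sqrt n+96/\sqrt c$.

## 6. Conclusion

Sampling and separation replace the shattering theory behind the vector-contraction inequality for controllable learning. The bound for the weighted Hamming loss needs only scalar contraction, and it holds with no dependence on the number of targets. We have not addressed the ranking bound or the architecture-specific estimates of Zhang et al.

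# A. Appendix

## A.1. Appendix Outline

Section A.2 collects standard facts. Section A.3 proves Lemma 4.3 and Theorem 4.5, and the two proofs are independent of each other.

## A.2. Preliminaries

All function classes below are uniformly bounded.

**Lemma A.1** (Bounded differences). *Let $Z,Z_1,\dots,Z_m$ be functions of $k$ independent variables, each changing by at most $b/k$ when one variable changes. Then $Z\le\mathbb EZ+b\sqrt{\ln(1/\delta)/(2k)}$ with probability at least $1-\delta$, and*

$$
\mathbb E\max_aZ_a\le\max_a\mathbb EZ_a+b\sqrt{\frac{\ln m}{2k}}.
$$

*Proof.* The bounded differences inequality (McDiarmid, 1989) gives $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2b^2/(8k)}$ for $\lambda>0$. Markov's inequality yields the first claim. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives $\mathbb E\max_a(Z_a-\mathbb EZ_a)\le(\ln m)/\lambda+\lambda b^2/(8k)$. Optimize over $\lambda$. ∎

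**Lemma A.2** (Symmetrization). *For an i.i.d. sample $S=(s_1,\dots,s_k)$ and either fixed sign,*

$$
\mathbb E\sup_{g\in\mathcal G}\pm\Big(\frac1k\sum_tg(s_t)-\mathbb Eg\Big)\le2\,\mathbb E\,\hat{\mathfrak R}_S(\mathcal G).
$$

*Proof.* By Jensen's inequality, replacing $\mathbb Eg$ by its average over an independent copy $S'$ can only increase the left side. Swapping $s_t$ and $s_t'$ at random multiplies $g(s_t)-g(s_t')$ by $\epsilon_t$ and preserves the distribution. Split the supremum into its $S$ and $S'$ parts. ∎

**Lemma A.3** (Scalar contraction). *If $\varphi_1,\dots,\varphi_k:\mathbb R\to\mathbb R$ are $\kappa$-Lipschitz, then $\mathbb E_\epsilon\sup_g\frac1k\sum_t\epsilon_t\varphi_t(g(s_t))\le\kappa\,\hat{\mathfrak R}_S(\mathcal G)$.*

*Proof.* For any bounded $B:\mathcal G\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E\sup_g\big[B(g)+\epsilon_t\varphi_t(g(s_t))\big]
&\le\sup_{g,g'}\big[B(g)+B(g')+\kappa|g(s_t)-g'(s_t)|\big]\\
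&=2\,\mathbb E\sup_g\big[B(g)+\kappa\epsilon_tg(s_t)\big],
\end{aligned}
$$

because symmetry in $g,g'$ allows us to drop the absolute value. Apply this to each $t$ in turn, conditioning on the other signs. ∎

**Lemma A.4** (Repetition). *If $1\le k\le N$, then $\widetilde{\mathfrak R}_k(\mathcal G)\le2\sqrt{N/k}\;\widetilde{\mathfrak R}_N(\mathcal G)$.*

*Proof.* We repeat sample points, as in Srebro et al. (2010). Given $S=(s_1,\dots,s_k)$, take $q=\lfloor N/k\rfloor\ge N/(2k)$ copies of each point and pad the sequence to length $N$. By Jensen's inequality, padding cannot decrease the unnormalized expected supremum.

Let $\xi_t$ be the sum of the $q$ signs attached to $s_t$. It has the law of $\epsilon_t|\xi_t|$ with an independent sign $\epsilon_t$. Khintchine's inequality (Szarek, 1976) gives $\mathbb E|\xi_t|\ge\sqrt{q/2}$. Applying Jensen's inequality to the variables $|\xi_t|$,

$$
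N\,\widetilde{\mathfrak R}_N(\mathcal G)\ge\mathbb E\sup_g\sum_t\xi_tg(s_t)\ge\sqrt{q/2}\;k\,\hat{\mathfrak R}_S(\mathcal G)\ge\tfrac12\sqrt{Nk}\;\hat{\mathfrak R}_S(\mathcal G).\qquad∎
$$

## A.3. General Bounds for Controllable Learning

### A.3.1. Proof of Lemma 4.3

**Proof Sketch:** The maximizers of $k$-term signed sums nearly contain the class in their convex hull. Averaging a logarithmic number of them splits any subclass into pieces of half its diameter. Each halving costs $O(\rho\ln(2nc))$, and we add up these costs.

Put $N=nc$, $r_k=\widetilde{\mathfrak R}_k(\mathcal P(\mathcal F))$ and $\Gamma=\sqrt N\,r_N$. Then $\rho=\mu\Gamma/\sqrt n$, and Lemma A.4 reads

$$
r_k\le2\Gamma/\sqrt k\qquad(1\le k\le N). \tag{4}
$$

Identify $f\in\mathcal F$ with the vector $(f_j(x_i))_{i,j}\in\mathbb R^N$, and let $K$ be the set of these vectors. We may take $K$ finite, by keeping a near-maximizer for each of the $2^n$ sign patterns. The numbers $r_k$ continue to refer to the full class.

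All distances are in $\ell_\infty$. By the definition of $r_1$, we have $\operatorname{diam}K\le2r_1\le4\Gamma$. If $\Gamma=0$, then $K$ is a single point and the lemma is trivial, so assume $\Gamma>0$.

**Step 1:** *Every nonempty $G\subseteq K$ has a subset $H$ with $|H|\le(2N)^k$ such that each $f\in G$ lies within $2r_k$ of $\operatorname{conv}H$.*

For each average $\hat u$ of $k$ vectors from $\{\pm e_1,\dots,\pm e_N\}$, with repetitions allowed, choose a maximizer $h_{\hat u}\in G$ of $\langle\hat u,\cdot\rangle$. Let $H$ be the set of these maximizers.

Given $u$ with $\|u\|_1=1$, let $\hat u$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(u_s)e_s$ with probability $|u_s|$. Then $\mathbb E\hat u=u$, so every $f\in G$ satisfies

$$
\langle u,f\rangle=\mathbb E\langle\hat u,f\rangle\le\mathbb E\langle\hat u,h_{\hat u}\rangle
\le\max_{h\in H}\langle u,h\rangle+\mathbb E\max_{g\in G}\langle\hat u-u,g\rangle
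\le\max_{h\in H}\langle u,h\rangle+2r_k.
$$

The last inequality is Lemma A.2, with the signs of the sampled vectors absorbed into the Rademacher signs. Thus no hyperplane strictly separates $f$ from the compact convex set $\operatorname{conv}H+[-2r_k,2r_k]^N$, and $f$ belongs to that set.

**Step 2:** *If $\operatorname{diam}G\le\Delta$, then $G$ is covered by $m$ balls of radius $2r_k+\Delta/8$, where $\ln m\le34k\ln^2(2N)$.*

Let $T=\lceil32\ln(2N)\rceil\le34\ln(2N)$. Any $\bar h\in\operatorname{conv}H$ is the mean of a random element of $H$. Take independent copies $h_1,\dots,h_T$ of that element. Lemma A.1, applied to the $2N$ signed coordinates, gives

$$
\mathbb E\Big\|\frac1T\sum_{t=1}^Th_t-\bar h\Big\|_\infty\le\Delta\sqrt{\frac{\ln(2N)}{2T}}\le\frac\Delta8.
$$

So some average of $T$ elements of $H$ lies within $\Delta/8$ of $\bar h$. There are at most $(2N)^{kT}$ such averages, and by Step 1 they serve as centers.

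**Step 3:** *We bound the cost of splitting a set.* For nonempty $G\subseteq K$, put

$$
W(G)=\mathbb E\max_{g\in G}\frac1n\sum_i\epsilon_i\,\ell(g(x_i),y_i).
$$

Suppose $\operatorname{diam}G\le\Delta$. As $g$ ranges over $G$, the $i$-th loss stays in an interval of length $b=\min\{M,\mu\Delta\}$. Subtract the midpoint of that interval. This leaves $W$ unchanged on every subset of $G$, and it makes each loss at most $b/2$ in absolute value. Flipping one sign now changes each maximum by at most $b/n$. Hence, by Lemma A.1, if $G$ is the union of nonempty sets $G_1,\dots,G_m$, then

$$
W(G)\le\frac b2\qquad\text{and}\qquad W(G)\le\max_aW(G_a)+b\sqrt{\frac{\ln m}{2n}}. \tag{5}
$$

In particular $W(K)\le M/2$, which proves the lemma when $M\le32\rho$. Assume from now on that $M>32\rho$.

**Step 4:** *We halve the diameter repeatedly.* Let $\Delta_t=32\Gamma\,2^{-t}$, so that $\mu\Delta_t=32\rho\sqrt n\,2^{-t}$. Let $W_t$ be the largest value of $W(G)$ over nonempty $G\subseteq K$ of diameter at most $\Delta_t$. Then $W(K)\le W_0$.

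Let $\tau$ be the largest integer with $4^\tau\le n$. For $0\le t\le\tau$, apply Step 2 with $k=4^t$. By (4), $2r_k\le\Delta_t/8$. The balls therefore have radius at most $\Delta_t/4$, and they cut $G$ into pieces of diameter at most $\Delta_{t+1}$. By (5),

$$
W_t-W_{t+1}\le\min\{M,\mu\Delta_t\}\,2^t\ln(2N)\sqrt{\frac{17}n}
\le132\,\rho\ln(2N)\,\min\Big\{1,\frac{M}{\mu\Delta_t}\Big\}. \tag{6}
$$

The choice of $\tau$ gives $\mu\Delta_{\tau+1}<32\rho\le\mu\Delta_\tau$. In particular, $W_{\tau+1}\le16\rho$ by (5). Write $M/(32\rho)=2^{p+\theta}$ with an integer $p\ge0$ and $0\le\theta<1$. Since $2^\theta\le1+\theta$,

$$
\sum_{t=0}^\tau\min\Big\{1,\frac M{\mu\Delta_t}\Big\}\le\sum_{i\ge0}\min\{1,2^{p+\theta-i}\}=p+1+2^\theta\le\log_2\frac M{8\rho}.
$$

Summing (6) yields

$$
W(K)\le16\rho+132\,\rho\ln(2N)\log_2\frac M{8\rho}
=16\rho+66\,\rho\log_2(4N^2)\ln\frac M{8\rho}.\qquad∎
$$

### A.3.2. Proof of Theorem 4.5

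**Proof Sketch:** After symmetrization, move the average over targets outside the supremum and contract each target separately.

Let $Z=\sup_f\big(R(f)-\widehat R_D(f)\big)$. Replacing one example changes $Z$ by at most $M/n$. By Lemmas A.1 and A.2, with probability at least $1-\delta$,

$$
Z\le2\,\mathbb E\,\hat{\mathfrak R}_D(\mathcal L)+M\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$

Each map $t\mapsto v_j\ell_j(t,y_{ij})$ is $\mu V$-Lipschitz. So, for every $D$, Lemma A.3 gives

$$
\hat{\mathfrak R}_D(\mathcal L)\le\frac1c\sum_{j=1}^c\mathbb E_\epsilon\sup_{g\in\mathcal F_j}\frac1n\sum_i\epsilon_i\,v_j\ell_j(g(x_i),y_{ij})\le\frac{\mu V}c\sum_{j=1}^c\widetilde{\mathfrak R}_n(\mathcal F_j).
$$

This proves (2).

In Case 1, the Cauchy–Schwarz and Jensen inequalities give, for every $S=(x_1,\dots,x_n)$,

$$
\hat{\mathfrak R}_S(\mathcal F_j)\le\frac\Lambda n\,\mathbb E\Big\|\sum_i\epsilon_i\Phi_j(x_i)\Big\|_2\le\frac\Lambda n\Big(\sum_i\|\Phi_j(x_i)\|_2^2\Big)^{1/2}\le\frac{\Lambda A}{\sqrt n}.
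$$

In Case 2, $\mathcal F_j$ is the restriction of $\mathcal P(\mathcal F)$ to $\{j\}\times\mathcal X$. Lemma A.4 and (3) then give

$$
\widetilde{\mathfrak R}_n(\mathcal F_j)\le\widetilde{\mathfrak R}_n(\mathcal P(\mathcal F))\le2\sqrt c\;\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))\le\frac{2\Lambda A}{\sqrt n}.\qquad∎
$$
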